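# Value Preservation Without Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Kwon, Riviere and Murphey bound the change in optimal value caused by replacing an action space, in terms of the Wasserstein Hausdorff distance between reachable sets. Their proof compares the fixed points of two Bellman operators. We derive the same bound, with the same constant, from the definition of optimal value: one inequality bounds the gain from a single foreign action, and it is summed along a trajectory. The proof uses no optimality equation, contraction property or choice of a nearest action. We also show that the constant is optimal, and that a finiteness condition left implicit in the original proof is necessary.

## I. Introduction

Tree search in a continuous control problem usually runs over a small set of quantized actions, so one needs to know how much value the quantization loses. The main theorem of Sun et al. [1, Theorem 1] gives an answer. If two action spaces produce nearly the same next-state distributions from every state, their optimal values are nearly the same.

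The proof in [1], modeled on the deterministic argument of [2, Lemma 1], is indirect. It writes each value function as a fixed point, applies the operator of one problem to the value function of the other, and splits the error into two terms. It then treats one term by contraction and the other by matching optimizers. This note asks: *Does the bound follow directly from what an optimal value is?*

It does. Consider an agent that acts optimally with the second action space, and let it borrow one action from the first. It gains at most a small amount $c$, because it already had an action with almost the same effect. Borrowing at every step therefore gains at most $c+\gamma c+\gamma^2c+\cdots=c/(1-\gamma)$, which is the bound.

The note makes three contributions:

1. It proves the value approximation bound by summing one inequality, without invoking any lemma.
2. It obtains from the same argument a one-sided bound that covers unbounded nonnegative rewards.
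3. It shows by example that the constant cannot be lowered and that the finiteness condition cannot be dropped.

## II. Preliminaries and Related Work

### A. Discounted Decision Processes

Let $\mathcal M=(\mathcal S,\mathcal A,p,r,\gamma)$ be a Markov decision process (MDP) on a separable metric space $(\mathcal S,d)$, with measurable transition kernel $p$, measurable reward $r$ and discount $\gamma\in[0,1)$. A policy chooses $a_n$ measurably, possibly at random, from the history $h_n=(s_0,a_0,\dots,s_n)$. Its return and value are

$$
G=\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad V^\pi(s)=\mathbb E[G\mid s_0=s].
$$

As in [1], these expectations are taken to exist, and each $p(\cdot|s,a)$ has a finite first moment.

**Related work.** Bounding the value of every policy through a one-step inequality is the classical verification argument of dynamic programming [3]. The same telescoping sum underlies potential-based reward shaping [4] and the performance difference lemma [5]. We borrow this device and claim no novelty for it. Our observation is that it can replace all of the operator machinery in [1].

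### B. Wasserstein Distance

A coupling of distributions $\mu$ and $\nu$ is a random pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. The Wasserstein distance [6] is the infimum over couplings

$$
W_1(\mu,\nu)=\inf\mathbb E\,d(X,Y).
$$

We use nothing about $W_1$ beyond this definition.

**Related work.** For MDPs sharing an action space, continuity of the optimal value with respect to probability metrics is studied by Müller [7], Bozkurt et al. [8] and Zhou et al. [9, Theorem 2.4]. Hausdorff matching of actions appears in the lax bisimulation metric of Taylor et al. [10] and in the abstraction bound of Rosas [11, Theorem 1]. The bounds in [8]–[11] are developed through optimality equations, Bellman operators or fixed-point metrics. The closest work is [1], [2], from which we keep the idea of comparing actions through their next-state distributions.

## III. Value Preservation Without Fixed Points

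### A. The Value Approximation Bound

Throughout, $\mathcal M_i=(\mathcal S,\mathcal A_i,p,r,\gamma)$ for $i=1,2$.

**Definition 1 (Optimal value).** We set $V_i^*=\max_\pi V^\pi$, where $\pi$ ranges over the policies of $\mathcal M_i$. Following [1], the maximum is finite and attained by an optimal policy. The Appendix notes that nearly optimal policies are enough.

**Definition 2 (Reachability bound).** Write $w_s(a,b)=W_1\big(p(\cdot|s,a),p(\cdot|s,b)\big)$ and

$$
B_{12}=\sup_{s}\sup_{a\in\mathcal A_1}\inf_{b\in\mathcal A_2}w_s(a,b),\qquad
B_{21}=\sup_{s}\sup_{b\in\mathcal A_2}\inf_{a\in\mathcal A_1}w_s(a,b).
$$

Then $B=\max\{B_{12},B_{21}\}$ is the quantity $B(\mathcal M_1,\mathcal M_2)$ of [1]. It is the supremum over $s$ of the Hausdorff distance between the two reachable sets $\{p(\cdot|s,a):a\in\mathcal A_i\}$.

**Theorem 1 (Value approximation bound [1]).** *Suppose that*

- *(i) $|r(s,a)-r(s,b)|\le L_r\,w_s(a,b)$ for all $s\in\mathcal S$, $a\in\mathcal A_1$ and $b\in\mathcal A_2$;*
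- *(ii) $V_1^*$ and $V_2^*$ are $L_V$-Lipschitz;*
- *(iii) $\Delta=\|V_1^*-V_2^*\|_\infty$ is finite, as it is whenever $r$ is bounded.*

*Then*

$$
\|V_1^*-V_2^*\|_\infty\le\frac{L_r+\gamma L_V}{1-\gamma}\,B. \tag{1}
$$

The proof is in the Appendix. Conditions (i) and (ii) are the stated hypotheses of [1]. Condition (iii) is used tacitly in the last step of the proof there, where $\gamma\Delta$ is subtracted from both sides. It costs no generality, since (1) itself implies (iii) whenever the right side is finite. Section IV shows that the statement is false without it.

### B. Fixed Points vs. Direct Summation

The proof rests on a single inequality. With $c=(L_r+\gamma L_V)B$,

$$
r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}V_2^*(s')\le V_2^*(s)+c
\qquad(s\in\mathcal S,\ a\in\mathcal A_1). \tag{2}
$$

Because (2) holds for every action of $\mathcal M_1$, it can be summed along any trajectory of $\mathcal M_1$, and the intermediate values of $V_2^*$ cancel. The table records what this saves.

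| Ingredient of the proof in [1] | In this proof |
|---|---|
| Optimality equations for both MDPs | Only that one particular policy of $\mathcal M_2$ earns at most $V_2^*$ |
| Two Bellman operators and the mixed term $\mathcal T_1V_2^*$ | Not needed |
| Contraction in the supremum norm | A geometric series |
| A maximizing action and a nearest action | Not needed |
| Kantorovich–Rubinstein inequality, cited | The Lipschitz condition, applied to a coupling |

### C. One-Sided Value Preservation

Each direction of the proof uses only half of the hypotheses. Moreover, condition (iii) serves only to control the tail of the sum, which a lower bound on the reward also does.

**Corollary 1.** *Suppose that (i) holds and that $V_2^*$ is $L$-Lipschitz. If either $V_1^*-V_2^*$ is bounded above or $r$ is bounded below, then for every $s$,*

$$
V_1^*(s)-V_2^*(s)\le\frac{L_r+\gamma L}{1-\gamma}\,B_{12}.
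$$

In particular, for nonnegative rewards, bounded or not, (1) follows from (i) and (ii) alone.

## IV. Examples

Two questions remain about the statement. **Q1.** Can the constant in (1) be lowered? **Q2.** Can condition (iii) be removed altogether? Neither answer is needed for the proof.

For **Q1**, fix $\beta>0$ and $L_r,L_V\ge0$. Take $\mathcal S=\mathcal A_1=[0,\beta]$ and $\mathcal A_2=\{0\}$, with next state $s'=a$ and reward $r(s,a)=L_Vs+L_ra$. Then $w_s(a,b)=|a-b|$, so (i) holds and $B=\beta$. In $\mathcal M_1$ it is optimal always to play $\beta$. Hence

$$
V_2^*(s)=L_Vs,\qquad V_1^*(s)=L_Vs+\frac{L_r+\gamma L_V}{1-\gamma}\,\beta,
$$

and (1) is an equality for every choice of the parameters.

For **Q2**, take Euclidean $\mathcal S=\mathbb R^3$, $\gamma=1/2$, $\mathcal A_1=\{0\}$ and $\mathcal A_2=\{1\}$. Action $a$ earns $y-xz$ at the state $(x,y,z)$ and moves it to $(2x,2xz,a)$. Thus $L_r=0$ and $B=1$.

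Under the constant action $a$, every state from time $2$ onward has the form $(u,ua,a)$ and earns nothing. The return is therefore

$$
(y-xz)+\tfrac12(2xz-2xa)=y-ax.
$$

So $V_1^*=y$ and $V_2^*=y-x$, and (ii) holds with $L_V=\sqrt2$. The right side of (1) equals $\sqrt2$, but $V_1^*-V_2^*=x$ is unbounded.

## V. Discussion

The value approximation bound is the discounted sum of the gains from single borrowed actions. In each gain, $L_rB$ accounts for the immediate reward and $\gamma L_VB$ for the displaced next state. The first example shows that both amounts can be collected in full at every step.

As in [1], Lipschitz continuity of the optimal value is assumed rather than derived, and it must be checked for each system. Corollary 1 reduces this burden: to bound the loss from quantization, only the quantized problem needs a Lipschitz value function.

## References

[1] M. M. Sun, J. Kwon, B. Riviere, and T. Murphey, "Value-preserving action quantization," arXiv:2610.17252, 2026.

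[2] B. Rivière, J. Lathrop, and S.-J. Chung, "Monte Carlo tree search with spectral expansion for planning with dynamical systems," *Science Robotics*, vol. 9, no. 97, eado1010, 2024.

[3] D. Blackwell, "Discounted dynamic programming," *Annals of Mathematical Statistics*, vol. 36, no. 1, 1965.

[4] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *International Conference on Machine Learning*, 1999.

[5] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *International Conference on Machine Learning*, 2002.

[6] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.

[7] A. Müller, "How does the value function of a Markov decision process depend on the transition probabilities?" *Mathematics of Operations Research*, vol. 22, no. 4, 1997.

[8] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Model approximation in MDPs with unbounded per-step cost," arXiv:2402.08813, 2024.

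[9] Y. Zhou, Y. Song, and S. Yüksel, "Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs," arXiv:2410.14116, 2024.

[10] J. J. Taylor, D. Precup, and P. Panangaden, "Bounding performance loss in approximate MDP homomorphisms," in *Advances in Neural Information Processing Systems 21*, 2008.

[11] F. E. Rosas, "Adaptive state-action abstractions via rate-distortion," arXiv:2606.06123, 2026.

## Appendix

### Proof of the value approximation bound

The argument uses the telescoping idea of [3]–[5], written out in full.

**Proof of Theorem 1.** We may assume $B<\infty$. Write $V=V_2^*$ and $c=(L_r+\gamma L_V)B$.

*One borrowed action.* Fix $s\in\mathcal S$ and $a\in\mathcal A_1$. Take any $b\in\mathcal A_2$ and any coupling $(X,Y)$ of $p(\cdot|s,a)$ and $p(\cdot|s,b)$. Playing $b$ and then acting optimally is a policy of $\mathcal M_2$, so $V(s)\ge r(s,b)+\gamma\,\mathbb E V(Y)$. By (ii),

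$$
r(s,a)+\gamma\,\mathbb E V(X)-V(s)\le r(s,a)-r(s,b)+\gamma L_V\,\mathbb E\,d(X,Y).
$$

The left side depends on neither $b$ nor the coupling. By (i), the infimum of the right side over both is at most $(L_r+\gamma L_V)\inf_b w_s(a,b)\le c$. This proves (2).

*Summation.* Run an optimal policy of $\mathcal M_1$ from any state $s_0$, with return $G$, and set

$$
Z_n=\sum_{t<n}\gamma^t r(s_t,a_t)+\gamma^nV(s_n),\qquad\text{so that } Z_0=V(s_0).
$$

The continuation of the policy from time $n$ is worth at most $V_1^*(s_n)\le V(s_n)+\Delta$. This fact and (2) give, respectively,

$$
\mathbb E[G\mid h_n]\le Z_n+\gamma^n\Delta,\qquad
\mathbb E[Z_{n+1}\mid h_n]\le Z_n+\gamma^nc. \tag{3}
$$

The first inequality bounds each $Z_n$ below by an integrable variable, so we may take expectations in both. Iterating the second,

$$
V_1^*(s_0)=\mathbb E G\le\mathbb E Z_n+\gamma^n\Delta\le V_2^*(s_0)+\frac{c}{1-\gamma}+\gamma^n\Delta.
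$$

Letting $n\to\infty$ gives $V_1^*-V_2^*\le c/(1-\gamma)$. The hypotheses are symmetric in the two MDPs, so (1) follows. ∎

**Remark.** Exactly optimal policies are only a convenience. In the first step, one may follow $b$ with a policy that is $\varepsilon$-optimal from every state and let $\varepsilon\to0$. In the second, one may run any policy of finite value and take the supremum at the end.

### Proof of the one-sided bound

**Proof of Corollary 1.** We may assume $B_{12}<\infty$. The first step above gives (2) with $c=(L_r+\gamma L)B_{12}$. If $V_1^*-V_2^*$ is bounded above, the second step applies with any upper bound in place of $\Delta$.

Suppose instead that $r\ge-R$ for some $R\ge0$. Then $V_2^*\ge-R/(1-\gamma)$, so $Z_n\ge-R/(1-\gamma)$ and $\liminf_n Z_n\ge G$. Fatou's lemma and the second inequality in (3) give

$$
V_1^*(s_0)=\mathbb E G\le\liminf_n\mathbb E Z_n\le V_2^*(s_0)+\frac{c}{1-\gamma}.\qquad\blacksquare
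$$
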